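# Causal Effects from Interval-Based Event Sequences with Hidden Events

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the effect of intervening on an event can be recovered from observational event sequences when an unknown, finite number of other events is never recorded. We work in the model of Cornanguer, Cüppers, and Vreeken, where an event *triggers* others by starting and *conditions* them while it is ongoing. We assume exponential delays, acyclic triggering, phase-type durations for hidden events, positive background rates and duration densities for observed events, and sequences that begin with no trigger pending.

We prove that all interventional distributions for an observed event $e$ are identifiable under any one of three conditions: no hidden event triggers $e$, no chain of triggers leads from $e$ to a hidden event, or no hidden event acts by conditioning. The first condition need only hold in the true model, whereas the other two restrict the model class. We need no faithfulness, instruments, proxies, or knowledge of which occurrence caused which. An explicit example shows that identifiability can fail when all three conditions do. For models with triggering only, we also estimate the expected effect of an occurrence at the parametric rate.

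## 1 Introduction

We analyze event logs to decide what to do, but a log rarely contains everything that happened. Unrecorded events can be common causes of the recorded ones, and they can also carry their effects.

Take an intensive care unit that records antibiotic doses and dialysis sessions. An unrecorded infection makes both more frequent while it lasts. An unrecorded lab result may prompt one dose and one session. A dose may also set off an unrecorded kidney injury, which calls for dialysis until it heals. All three mechanisms produce doses followed by dialysis. Only through the third would a different dosing plan change anything.

Cornanguer, Cüppers, and Vreeken (2026) introduce a causal model that expresses each of these mechanisms. They study it under *causal sufficiency*, the absence of hidden common causes, and ask how this assumption can be relaxed. The obstacle is that an occurrence both reveals something about the hidden state and changes it. Telling the two apart is the old problem of apparent versus true contagion (Feller 1943). The usual remedies are an instrument, a proxy, or a graph that excludes the harmful confounding.

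We show that the structure of triggering and conditioning can take the place of these remedies. Hidden events may confound, mediate, respond to the observed events, and feed back into them. Our target is the full law of the observed events under an intervention, including all effects that pass through hidden events.

Within the model class of Definition 1 below, our contributions are:

(a) We prove that if no hidden event triggers $e$, then every model with the same observational law predicts the same result for every intervention on $e$;

(b) We prove identifiability when hidden events do trigger $e$, both among models where everything that $e$ sets off by triggering is observed and among models where hidden events do not condition;

(c) We construct two models that violate all three conditions, have the same observational law, and disagree on an intervention;

(d) For triggering-only models, with arbitrary positive delay densities, we give an estimator of the expected effect of an occurrence that converges at rate $N^{-1/2}$ from $N$ independent sequences.

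## 2 Preliminaries

We use two standard tools.

### 2.1 Poisson Cluster Processes

In a Poisson cluster process, roots form a Poisson process and each root independently grows a cluster of points. Suppose that cluster sizes are bounded and the expected number of roots is finite. The law of the process is determined by its generating functional, which for bounded $h\ge 0$ satisfies

$$\log \mathbb E\prod_{\text{points }v}h(v)=\mathbb E\sum_{\text{clusters }K}\Big(\prod_{v\in K}h(v)-1\Big).\tag{1}$$

Let $M_k(W)$ be the expected number of ordered $k$-tuples of distinct points in a set $W$. The factorial cumulant measure is

$$C_k=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{I\in\pi}M_{|I|},\tag{2}$$

where $\pi$ ranges over the partitions of the $k$ coordinates. Then $C_k(W)$ is the expected number of such tuples in $W$ whose points all belong to one cluster (Daley and Vere-Jones 2003, Section 6.3).

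### 2.2 Counts as Polynomials

Following Doi (1976) and Peliti (1985), we represent a count $m$ by the monomial $x^m$. We write $u=x-1$ and $\partial=d/dx=d/du$. Multiplying by $1+\alpha u$ adds an item with probability $\alpha$. The operator $\beta\partial$ removes an item, with rate $\beta$ per item. Setting $u=0$ gives the total mass.

## 3 Theory

We define the model, write its likelihood as a product of operators, and state our main results.

### 3.1 Notations

The finite set of events $\Sigma$ consists of observed events $\Sigma_O$ and hidden events $\Sigma_H$. An occurrence has a start and an end, and occurrences may overlap. An event is *ongoing* while at least one of its occurrences has started and not ended. The *pattern* is the set of ongoing events.

A *record* lists the occurrences of observed events in a window $[0,\mathcal T]$, and its law is the *observational law*. A record does not say what caused an occurrence.

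### 3.2 Causal Model

**Definition 1 (Causal Model with Hidden Events).** *A model generates occurrences as follows, with independent randomness throughout.*

- *Poisson processes. Event $i$ starts at a rate $\lambda_i\ge0$ that is a function of the pattern. If $i$ is observed, then $\lambda_i>0$.*
- *Triggered processes. Each of finitely many processes $\gamma$ has a parent $pa(\gamma)$ and a child $ch(\gamma)$. A start of the parent issues a trigger with probability $\alpha_\gamma$, a function of the pattern just before that start. The trigger is pending for an exponential time of rate $\beta_\gamma>0$ and then starts one occurrence of the child. The trigger graph, with edges $pa(\gamma)\to ch(\gamma)$, is acyclic.*
- *Durations. The duration of an observed event has a density that is positive on $(0,\infty)$. The duration of a hidden event is phase-type: it is the absorption time, possibly infinite, of a finite Markov chain.*
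- *Initial state. At time $0$ no trigger is pending and no observed event is ongoing. The ongoing hidden occurrences and their phases have an arbitrary finitely supported law.*

We say that $i$ *triggers* $j$ if $i\to j$ is in the trigger graph. We say that $i$ *conditions* if some $\lambda_j$ or $\alpha_\gamma$ depends on whether $i$ is ongoing.

The four generating processes of Cornanguer et al. arise when $\lambda_i$ is a background rate plus rates switched by logical formulas, and $\alpha_\gamma$ is a constant switched by a formula. Unlike them, we allow cycles that involve conditioning. Point events are covered too, since an event that does not condition can be given artificial durations.

**Definition 2 (Intervention).** *A plan $c$ for $e\in\Sigma_O$ is a finite list of occurrences with distinct start and end times. The intervention $do(e=c)$ replaces the occurrences generated for $e$ by $c$. The planned occurrences trigger and condition as usual. The interventional law is the resulting law of the record.*

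### 3.3 Data Modeling

The *state* is a pair $(n,m)$. Here $n$ counts the ongoing occurrences of each event, by phase for hidden events, and $m_\gamma$ counts the pending triggers of process $\gamma$. We represent $m_\gamma$ by variables $x_\gamma,u_\gamma,\partial_\gamma$ as in Section 2.2. Operators act from the left on signed measures over states, and functions of $n$ act by multiplication.

**Starts and Ends** For each event $i$, let

$$D_i=\sum_{ch(\gamma)=i}\beta_\gamma\partial_\gamma,\qquad \Lambda_i=\lambda_i+D_i,\qquad J_i=\prod_{pa(\gamma)=i}(1+\alpha_\gamma u_\gamma),\qquad B_i=J_i\Lambda_i .$$

The operator $\Lambda_i$ describes why a start happens, and $J_i$ describes which triggers it issues. Let $U_i$ add an ongoing occurrence of $i$, so that a start acts as $S_i=U_iB_i$. For observed $i$, let $E_i$ remove an ongoing occurrence, and give zero if there is none. Then $E_iS_i=B_i$.

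**Observational Law** Between observed starts and ends, the state evolves under the sub-Markov generator

$$A=Q+\sum_{i\in\Sigma_H}S_i-\sum_{i\in\Sigma}\lambda_i-\sum_\gamma\beta_\gamma x_\gamma\partial_\gamma ,$$

where $Q$ generates the phase changes and ends of hidden occurrences. Let $w_0$ be the initial law, and let $\langle R\rangle$ be the total mass of $Rw_0$.

Consider a record whose starts and ends correspond, in order, to $R_1,\dots,R_r\in\{S_i,E_i:i\in\Sigma_O\}$, and divide the window into gaps $s_0,\dots,s_r$. Its density is

$$q\cdot\big\langle e^{s_rA}R_r\cdots e^{s_1A}R_1e^{s_0A}\big\rangle .\tag{3}$$

The factor $q>0$ is the product of the duration densities of its completed occurrences and the survival probabilities of its unfinished ones.

**Interventional Law** We can implement $do(e=c)$ by discarding each generated start of $e$. The density then has the form (3), with no duration factors for $e$. The generator, the other starts, the planned starts and the ends become, respectively,

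$$A+\Lambda_e,\qquad S_i\ (i\ne e),\qquad U_eJ_e,\qquad E_i .\tag{4}$$

Equivalently, we can delete all processes that generate $e$. Let $A^\circ$ and $J_i^\circ$ denote $A$ and $J_i$ after this deletion. The same density is obtained from

$$A^\circ,\qquad U_iJ_i^\circ\Lambda_i\ (i\ne e),\qquad U_eJ_e,\qquad E_i .\tag{5}$$

### 3.4 Identifiability

The data contain $J_e$ and $\Lambda_e$ only through their product, while (4) needs them separately. Our main result says when the interventional law is nevertheless determined.

**Theorem 1 (Identifiability of Interventions).** *Let $\mathcal M$ and $\mathcal M'$ be models as in Definition 1, with the same observed events and the same observational law. Their hidden events may differ. Let $e\in\Sigma_O$, and assume one of the following:*

*(i) In $\mathcal M$, no hidden event triggers $e$;*

*(ii) In both models, all descendants of $e$ in the trigger graph are observed;*

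*(iii) In both models, no hidden event conditions.*

*Then $\mathcal M$ and $\mathcal M'$ have the same interventional law under $do(e=c)$ for every plan $c$.*

In our example, (i) covers the infection together with the kidney injury, and (ii) covers the infection together with the lab result. Condition (iii) covers the lab result together with any hidden cascade of triggers from dose to dialysis. Note that (i) imposes nothing on $\mathcal M'$.

The proof, in Appendix A.1, has three ideas.

First, only finitely many delays can elapse within any one Taylor coefficient of (3). This makes $B_e-\lambda_e$ act nilpotently. The hidden rate $\lambda_e$ is therefore the semisimple part of $B_e$, and as in the Jordan–Chevalley decomposition it is a polynomial in $B_e$.

Second, what remains of $B_e$ mixes the triggers that $e$ consumes with those that it issues. Under (i) and (ii) we separate them by exchanging the order of nearly simultaneous starts.

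Third, one-to-one triggering bounds the size of a cascade. Once the largest possible number of relatives of a start has been seen, all later observed starts in its cascade are its own effects. This settles (iii).

The three conditions cannot all be dropped.

**Theorem 2 (Non-Identifiability).** *There are two models as in Definition 1, with $\Sigma_O=\{e,y\}$, that for every $\mathcal T>0$ have the same observational law but different expected numbers of starts of $y$ under $do(e=\varnothing)$.*

The construction is in Appendix A.2. It uses cyclic conditioning, and hidden events that never end and have no background rate.

## 4 Algorithm

Theorem 1 concerns the exact observational law and gives no convergence rate. For *triggering-only* models, in which all $\lambda_i$ and $\alpha_\gamma$ are constant, the third idea yields a simple estimator. In this section each delay may have any density that is positive on $(0,\infty)$.

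### 4.1 Effect Estimation

Fix an observed event $y\ne e$ and a lag $0<\Delta<\mathcal T$. Let $\theta$ be the expected number of additional starts of $y$ that one planned start of $e$ causes within time $\Delta$, along all paths. Choose $w>0$ with $2w+\Delta\le\mathcal T$. Using the cumulant measures of the observed starts, define two sequences:

- $a_j$ is the $C_{j+1}$-measure of the tuples made of $j$ observed starts in $[0,w]$, followed by a start of $e$ at some time $t\in(w,2w]$;
- $b_j$ is the $C_{j+2}$-measure of the same tuples, extended by a start of $y$ in $(t,t+\Delta]$.

We estimate these from $N$ independent records through (2). For each partition, we assign its blocks to distinct records and count the tuples whose entries in each block are distinct starts of the assigned record. We then average over the assignments. Estimates of order above $N$ are set to zero.

**Algorithm 1** TOPCUMULANTRATIO

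1. Set $j=0$.
2. While $\hat a_{j+1}>N^{-1/4}$, increase $j$ by one.
3. Return $\hat\theta=\hat b_j/\hat a_j$, or zero if $\hat a_j=0$.

### 4.2 Guarantees

**Theorem 3 (Parametric Rate).** *In every fixed triggering-only model, $\sqrt N(\hat\theta-\theta)$ converges in law to a centered, possibly degenerate, normal distribution.*

The proof is in Appendix A.3. The algorithm needs neither the graph, nor the delay densities, nor a bound on the number of hidden events. The guarantee is not uniform over models, and the variance can be large when the largest cascades are rare.

## 5 Related Work

Our mechanisms come from Cornanguer, Cüppers, and Vreeken (2026), whose model extends the one-to-one triggering of CASCADE (Cüppers et al. 2024). Both papers aim at the causal structure among observed events. Our proofs do not use their identifiability theorems.

For Hawkes processes with latent components, Jin and Huang (2025) recover causal graphs by rank tests, under rank faithfulness, a common decay kernel, and conditions on the latent paths. Jung and Lee (2026) study when an unobserved common input is mistaken for cross-excitation. Theorem 1 concerns whole interventional laws, in a model where hidden events can interact nonlinearly.

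Effects in continuous time have been identified under restrictions on unobserved confounding (Røysland et al. 2025; Wald et al. 2026), with instruments (Mogensen 2023; Pennig, Mogensen, and Kilbertus 2026), and under mixed proportional hazards with time-constant heterogeneity (Abbring and van den Berg 2003). Proxy variables offer another route (Miao, Geng, and Tchetgen Tchetgen 2018). Iannelli and Ai (2026) show that a causal and a confounded process can produce identical logs. Theorem 2 exhibits such a pair built entirely from triggering and conditioning.

Several of our tools have precedents. Repeated treatments reveal a hidden propensity in hierarchical causal models (Weinstein and Blei 2024). Rydén (1996) uses matrix representations to study the identifiability of Markov-modulated Poisson processes, in which an arrival leaves the hidden state unchanged. Here an arrival changes it. Qiao et al. (2024) use the highest nonvanishing cumulant order to orient edges in branching models for static counts; see Gao, Cai, and Hara (2026) for later work. We combine maximal order with the order of time to remove confounding.

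## 6 Conclusion

For the models of Definition 1, causal sufficiency is not needed to determine the result of an intervention on $e$. It suffices to exclude one of three things: hidden triggers of $e$, hidden descendants of $e$ in the trigger graph, or hidden conditioning. With all three present, identifiability can fail.

We leave open whether it can also fail when the whole graph is acyclic and every hidden event has a background rate. Other open questions are estimation rates in the presence of conditioning, and identification from a single stationary sequence.

## A Appendix

### A.1 Identifiability of Interventions

We start from the operators that appear in the observational law, and enlarge this set until it determines the interventional law. Throughout, $\mathcal M$ and $\mathcal M'$ have the same observational law.

**Identified Sets** Each operator symbol stands for a pair, with one operator per model. Sums and products are taken in each model separately. Let $\mathfrak W$ be the algebra of finite sums of monomials $Mu^a\partial^b$, where $M$ acts on $n$ alone and preserves finite support.

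A set $\mathcal S\subset\mathfrak W$ is *identified* if $\langle R\rangle$ has the same value in both models for every $R$ in the unital algebra $\operatorname{alg}(\mathcal S)$ that it generates. We can *adjoin* $Z$ if $\mathcal S\cup\{Z\}$ is still identified.

**Reachable States** Let $\mathcal L$ be a set of operators with nonnegative off-diagonal entries in the basis of states. A state is *$\mathcal L$-reachable* if a path along positive off-diagonal entries of these operators leads to it from the support of $w_0$.

We delete from each model every triggered process whose $\alpha_\gamma$ vanishes on all $\{A,S_i,E_i:i\in\Sigma_O\}$-reachable states. This preserves conditions (i)–(iii) and the observational law. It also preserves the interventional laws. Indeed, $\lambda_e>0$ makes every planned start a possible transition of $S_e$, so an intervention reaches no new value of $n$.

**Lemma 1 (Taylor Coefficients).** *Let $G$ be $A$, $A+\Lambda_e$ or $A^\circ$. Let $R_1,\dots,R_r$ be products of operators $U_i,E_i,\Lambda_i,J_i,J_i^\circ$. Then*

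$$F(s)=\langle e^{s_rG}R_r\cdots R_1e^{s_0G}\rangle$$

*is smooth on $[0,\infty)^{r+1}$, and its derivatives at the origin are the numbers $\langle G^{k_r}R_r\cdots R_1G^{k_0}\rangle$. If these agree in the two models, then so does $F$.*

*Proof.* For a state $\sigma$, let $|\sigma|$ be its number of pending triggers plus ongoing hidden occurrences. For $z\ge1$, put $\|w\|_z=\sum_\sigma|w(\sigma)|z^{|\sigma|}$.

Each of $G,U_i,E_i,\Lambda_i,J_i,J_i^\circ$ changes $|\sigma|$ by at most a constant $b\ge1$, and the absolute values of its entries out of $\sigma$ sum to at most $C(1+|\sigma|)$. Each is therefore bounded from $\|\cdot\|_{2z}$ to $\|\cdot\|_z$. Moreover,

$$\prod_{j<k}(1+|\sigma|+bj)\le b^k\,k!\binom{|\sigma|+k}{k}\le(2b)^k\,k!\,2^{|\sigma|},$$

so that

$$\|G^kw\|_z\le C_z^k\,k!\,\|w\|_{2z}.\tag{6}$$

Since the trigger graph is acyclic, a pending trigger or a Poisson-generated start accounts for at most a constant number $b'\ge1$ of occurrences and triggers. Poisson-generated starts have bounded total rate. Hence the chain does not explode, and $\|e^{tG}w\|_z\le C'_z\|w\|_{z^{b'}}$ uniformly for $t$ in a compact interval.

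Suppose all norms of $w$ are finite. By these bounds, the integrated forward equation shows that $t\mapsto e^{tG}w$ is locally Lipschitz in every norm. It is then differentiable in every norm, with derivative $Ge^{tG}w$. So $F$ is smooth, and differentiation inserts factors $G$.

By (6), in each single variable the $k$-th derivative of $F$ is at most $C^{k+1}k!$ on compact intervals. The same holds for every fixed partial derivative of $F$. These functions are thus real-analytic in each variable on $[0,\infty)$, endpoint included. If the difference of the two models' functions vanishes to all orders at the origin, continuing in one variable at a time shows that it vanishes everywhere. □

The duration laws of observed events on $[0,\mathcal T)$ can be read off the observational law, so $q$ is the same in both models. Applying (3) to all windows $[0,t]$ with $t\le\mathcal T$ shows that the brackets in (3) agree near $s=0$. If a sequence ends an occurrence that has not started, both brackets are zero.

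By Lemma 1, the set $\{A,S_i,E_i:i\in\Sigma_O\}$ is therefore identified. The same lemma shows that the interventional laws agree as soon as the operators in (4), or those in (5), form an identified set.

**Local Operators** Call $R$ *local* if in each model it is a polynomial in variables $u_\gamma$ $(\gamma\in\Gamma_1)$ and $\partial_\gamma$ $(\gamma\in\Gamma_2)$, where $\Gamma_1\cap\Gamma_2=\varnothing$, with coefficients that are functions of the pattern. These variables and coefficients all commute. We write $R=r+\tilde R$, where $r$ is the constant term. The function $r$ takes finitely many values.

**Lemma 2 (Separating Rates from Triggers).** *Let $\mathcal S$ be identified, and let $R=r+\tilde R\in\operatorname{alg}(\mathcal S)$ be local.*

*(a) We can adjoin $r$.*

*(b) If $r$ is nowhere zero, $Z\in\mathfrak W$, and $ZR\in\operatorname{alg}(\mathcal S)$, then we can adjoin $Z$.*

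*Proof.* The initial law has degree zero in $u$, and the bracket evaluates at $u=0$. A product of monomials therefore has bracket zero unless it contains equally many factors $u_\gamma$ and $\partial_\gamma$ for each $\gamma$.

Fix a product of elements of $\mathfrak W$, and let $K$ exceed the sum of their degrees in $u,\partial$ in both models. Insert local operators with common sets $\Gamma_1,\Gamma_2$ anywhere in the product. If one of them contains only monomials of degree at least $K$, then the bracket is zero, because only the fixed factors can balance the inserted variables. We call this the *balance argument*.

(a) Take a product of elements of $\mathcal S\cup\{r\}$, with $K$ as above. By Hermite interpolation, choose a polynomial $p$ with $p(v)=v$ and $p'(v)=\dots=p^{(K-1)}(v)=0$ at every value $v$ of $r$ in either model. Taylor's formula gives $p(R)=r+\tilde R^K L$ with $L$ local in the same variables. By the balance argument, replacing each $r$ by $p(R)$ changes the bracket in neither model. The new product lies in $\operatorname{alg}(\mathcal S)$, so its brackets agree.

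(b) Take a product of elements of $\mathcal S\cup\{Z\}$, with $K$ as above. Choose $p$ so that $vp(v)-1$ vanishes to order $K$ at all values of $r$. Then $ZRp(R)=Z(1+\tilde R^KL)$. As in (a), we may replace each $Z$ by $ZRp(R)\in\operatorname{alg}(\mathcal S)$. □

Once we have adjoined finitely many functions of the pattern, every function of them is a polynomial in them, and so lies in the algebra as well.

**Lemma 3 (Reachability).** *Let $\mathcal S$ be identified, and let $\mathcal L\subset\operatorname{alg}(\mathcal S)$ have nonnegative off-diagonal entries. Let $R\in\operatorname{alg}(\mathcal S)$, and suppose that the total mass $\varphi(\sigma)$ of $R\delta_\sigma$ is nonnegative for all states of both models. If $\varphi$ vanishes on the $\mathcal L$-reachable states of one model, then it does so in the other.*

*Proof.* Suppose not. In the other model, take a shortest path to a state with $\varphi>0$, and let it use $L_1,\dots,L_k$. Expand $\langle RL_k\cdots L_1\rangle$ as a sum over paths. A path that uses a diagonal entry ends in a state reachable in fewer steps, where $\varphi=0$. All remaining terms are nonnegative, and one is positive. The bracket is thus positive in this model and zero in the first, a contradiction. □

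**Corollary 1 (Basic Operators).** *The set $\mathcal S_0=\{A,U_i,E_i,B_i,\lambda_i:i\in\Sigma_O\}$ is identified. The two trigger graphs have the same edges between observed events.*

*Proof.* The operator $B_i=E_iS_i$ is local, since $i$ does not trigger itself. Its constant term is $\lambda_i>0$. We adjoin $\lambda_i$ by Lemma 2(a), and $U_i$ by Lemma 2(b), using $U_iB_i=S_i$.

For observed $p\ne i$,

$$[B_i,B_p]=J_i\Lambda_p\,(D_iJ_p)-J_p\Lambda_i\,(D_pJ_i),$$

where $(D_iJ_p)$ is the polynomial obtained by differentiating $J_p$. By acyclicity, at most one of the two terms is nonzero in each model, and that term is local. The constant term is

$$r=\lambda_p\sum_{\gamma:\,p\to i}\alpha_\gamma\beta_\gamma-\lambda_i\sum_{\gamma:\,i\to p}\alpha_\gamma\beta_\gamma .$$

Having deleted the unused processes, $p$ triggers $i$ exactly when $r>0$ on some $\{A,S_j,E_j:j\in\Sigma_O\}$-reachable state. Adjoin $r$ and apply Lemma 3 to $\max(r,0)$. □

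For the next lemma, let $p\in\Sigma_O$ and $C\subset\Sigma_O\setminus\{p\}$. Factor $J_p=J_p^{C}J_p^{\rm rest}$, where $J_p^C$ collects the processes with child in $C$. Let $D=\sum_{i\in C}D_i$. Let $d$ be the number of processes from $p$ into $C$ with $\alpha_\gamma>0$, which is a function of the pattern.

**Lemma 4 (Removing Triggers).** *Let $\mathcal S\supset\mathcal S_0$ be identified, and let $W$ be $1$ or $J_e$. Suppose that for all $j\ge0$ the operator*

$$R_j=W^jJ_p^{\rm rest}\Lambda_p\,(D^jJ_p^C)$$

*is local and lies in $\operatorname{alg}(\mathcal S)$. Then we can adjoin $d$ and $W^dJ_p^{\rm rest}\Lambda_p$.*

*Proof.* The constant term $r_j$ of $R_j$ is $j!\,\lambda_p$ times the $j$-th elementary symmetric polynomial in the numbers $\alpha_\gamma\beta_\gamma$, for $\gamma$ from $p$ into $C$. It is positive exactly when $j\le d$. Only finitely many $r_j$ are nonzero. We adjoin them, and $d$ is a function of them.

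At a pattern with $d=j$, the polynomial $J_p^C$ has degree $j$, so $(D^jJ_p^C)$ is the constant $r_j/\lambda_p$. Therefore

$$W^dJ_p^{\rm rest}\Lambda_p=\sum_j\mathbf 1\{d=j\}\frac{\lambda_p}{r_j}R_j ,$$

which lies in the enlarged algebra. □

#### Proof of Theorem 1 under (i)

Let $p\ne e$ be observed. By Corollary 1, $p$ triggers $e$ in both models or in neither.

If it does, then $e$ does not trigger $p$. Take $C=\{e\}$. Among the factors of $B_e$ and $B_p$, only $\Lambda_e$ and $J_p^C$ fail to commute. The $j$-fold commutator is therefore

$$[B_e,[B_e,\dots[B_e,B_p]\dots]]=J_e^jJ_p^\circ\Lambda_p\,(D_e^jJ_p^C).$$

It is local because neither $e$ nor $p$ triggers $p$. By Lemma 4 we adjoin a function $d_p$ and the operator

$$Z_p=J_e^{d_p}J_p^\circ\Lambda_p .$$

If $p$ does not trigger $e$, the same formula holds with $d_p=0$ and $Z_p=B_p$.

Now put $V=B_e/\lambda_e=J_e(1+D_e/\lambda_e)$, and let $\mathcal L$ consist of $A+\lambda_e$, $V$, all $Z_p$, and $U_i,E_i$ for observed $i$. These operators have nonnegative off-diagonal entries. The total mass of $(V-1)\delta_{(n,m)}$ is

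$$\sum_{ch(\gamma)=e}\beta_\gamma m_\gamma/\lambda_e\ \ge0 .$$

By (i), no element of $\mathcal L$ issues a trigger into $e$ in $\mathcal M$. By Lemma 3, in *both* models no $\mathcal L$-reachable state has a pending trigger into $e$.

Let $\mathcal K$ be the span of these states. It contains $w_0$ and is invariant under $\mathcal L$ and under functions of $n$. On $\mathcal K$ we have $V=J_e$. We also have $A+\lambda_e=A^\circ$ there, since no trigger into $e$ is pending and no hidden start can issue one.

It remains to cancel the factor $J_e^{d_p}$ in $Z_p$. Let $f_K(v)=\sum_{j<K}(1-v)^j$. The operator

$$\sum_j\mathbf 1\{d_p=j\}\,f_K(V)^jZ_p$$

lies in our algebra and preserves $\mathcal K$. On $\mathcal K$ it equals $\big(1-(1-J_e)^K\big)^{d_p}J_p^\circ\Lambda_p$.

Take any product of the operators in (5), and replace each $J_p^\circ\Lambda_p$ by this last expression. For large $K$, the balance argument shows that the bracket does not change. Every factor now agrees on $\mathcal K$ with an element of our algebra that preserves $\mathcal K$, so the bracket is the same in both models. Hence the operators in (5) form an identified set. □

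#### Proof of Theorem 1 under (ii)

By (ii) and Corollary 1, $e$ has the same descendants in both trigger graphs, with the same edges among them. We adjoin $\Lambda_p$ for these descendants and for $e$, in reverse topological order.

Let $C$ be the set of children of $p$. By induction, $D=\sum_{i\in C}(\Lambda_i-\lambda_i)$ lies in our algebra; it is zero if $C$ is empty. The $j$-fold commutator of $D$ with $B_p$ is the local operator $\Lambda_p(D^jJ_p)$. Lemma 4, with $W=1$ and $J_p^{\rm rest}=1$, adjoins $\Lambda_p$.

Finally, $J_e\Lambda_e=B_e$, so Lemma 2(b) adjoins $J_e$. Hence the operators in (4) form an identified set. □

#### Proof of Theorem 1 under (iii)

*Step 1: Freezing the pattern.* A *schedule* is a step function from an interval $[0,t_*]$, of any length, to the counts of ongoing observed occurrences. In the *frozen process* we evaluate all $\lambda_i$ and $\alpha_\gamma$ along the schedule, whatever starts occur.

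The density of its observed starts is a bracket as in (3), with $B_i$ at the starts and $U_i$ or $E_i$ at the steps of the schedule. By Corollary 1 and Lemma 1, these starts have the same law in both models.

By (iii), all $\lambda_i$ and $\alpha_\gamma$ are now deterministic functions of time. The frozen process is thus a Poisson cluster process with bounded clusters. Let $\mathcal G(h)$ be its generating functional, where $h_i\ge0$ is bounded and $h_i=1$ for hidden $i$.

Let $\Psi(t)$ be the expected product of $h$ over the strict descendants of a start of $e$ at time $t$. It has the following properties:

- It depends only on the schedule and on $h$ from time $t$ onwards, and it is invariant under a common shift of time.
- It does not involve $h_e$, by acyclicity.
- It is continuous between steps of the schedule.
- It is bounded away from zero, since all triggers may stay pending until $t_*$.

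*Step 2: A factorization.* *Prune* a cluster by removing the strict descendants of its starts of $e$. Given the pruned cluster, a start of $e$ at time $t$ contributes the factor $h_e(t)\Psi(t)$ to (1). The part of $\log\mathcal G$ that is linear in $h_e$ is therefore

$$\int h_e(t)\,\rho(t)\,\Psi(t)\,dt .$$

Here $\rho(t)$ is the intensity of pruned clusters whose only start of $e$ is at $t$, weighted by the product of $h$ over their other starts. So $\rho\Psi$ agrees almost everywhere in the two models.

*Step 3: Saturation.* In each model, consider pruned clusters with exactly one start of $e$. Let $\ell$ be the largest number of other observed starts that such a cluster contains with positive probability, over all schedules. Choose a schedule that attains $\ell$. Concatenate the two models' choices into a prefix $[0,t_1]$, and continue with an arbitrary schedule.

For observed $i\ne e$, set $h_i=z$ on the prefix and leave $h_i$ arbitrary afterwards. For almost every $t>t_1$, $\rho(t)$ is a polynomial in $z$ of degree at most $\ell$. Let $\kappa(t)$ be its coefficient of $z^\ell$.

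We have $\kappa(t)>0$. If $\ell=0$, this follows from $\lambda_e>0$. If $\ell>0$, the start of $e$ in a maximal cluster is triggered. With positive density it is postponed to $t$, while the rest of the pruned cluster stays in the prefix and all its other pending triggers stay pending.

Moreover, $\kappa(t)$ does not depend on $h$ after $t_1$. By maximality, a pruned cluster that has $\ell$ other observed starts in the prefix has no further ones.

Since $\Psi(t)>0$ does not involve $z$, the leading coefficient of $\rho(t)\Psi(t)$ is $\kappa(t)\Psi(t)$. It agrees in the two models for almost every $t>t_1$. Taking $h=1$ after $t_1$ gives $\Psi(t)=1$, so $\kappa$ agrees. Hence $\Psi$ agrees after $t_1$. By shift invariance and continuity, $\Psi$ agrees for every schedule, every $h$, and every time between steps.

*Step 4: Intervening.* In the frozen process, discard the generated starts of $e$ and insert planned starts at times $\tau_1,\dots,\tau_k$ between steps. The other observed starts then have generating functional

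$$\mathcal G(h)\big|_{h_e=1/\Psi}\ \prod_j\Psi(\tau_j),$$

which is the same in both models. Their density is a bracket with generator $A+\Lambda_e$, with $B_i$ at their starts, $J_e$ at the planned starts, and $U_i,E_i$ at the steps. These brackets are continuous in the gaps, so they agree for all gaps, including zero.

Placing a step $U_i$ immediately after each $B_i$, and a step $U_e$ immediately after each $J_e$, gives exactly the brackets formed from (4). □

### A.2 Non-Identifiability

*Proof of Theorem 2.* The hidden events are $K_1,\dots,K_4,Z_0,Z_1,Z_2$ and $M$. They never end, and in formulas each name means that the event is ongoing. At time $0$, exactly one of the $K_j$ is ongoing, chosen uniformly. Every trigger is issued with probability one when its formula holds, and has delay rate one. Both models contain these processes:

- $Z_0$ starts at rate one while $\neg Z_0$;
- $Z_1$ starts at rate one while $Z_0\wedge\neg M\wedge\neg Z_1$;
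- $Z_2$ starts at rate one while $Z_1\wedge\neg M\wedge\neg Z_2$;
- $e$ has background rate one, and triggers $M$ if $Z_0$;
- $Z_0$ triggers $e$ if $K_3$, and $Z_1$ triggers $e$ if $K_2$ or $K_4$.

Define four mutually exclusive signals,

$$F_1=K_1\wedge M\wedge\neg Z_1,\quad F_2=K_2\wedge Z_1,\quad F_3=K_3\wedge Z_1,\quad F_4=K_4\wedge Z_2 .$$

Each stays true once it becomes true. The rate of $y$ is $1+\mathbf 1\{F_1\}+\mathbf 1\{F_2\}$ in $\mathcal M$, and $1+\mathbf 1\{F_3\}+\mathbf 1\{F_4\}$ in $\mathcal M'$. Observed durations are standard exponential and influence nothing.

The law of $e$ is the same in both models. It therefore suffices to compare the joint density of the starts $t_1,t_2,\dots$ of $e$ and a time $\tau<\mathcal T$ at which the rate of $y$ doubles. Condition on the start time $r_0$ of $Z_0$, and put

$$k_\tau=\#\{j:r_0<t_j<\tau\},\qquad \pi_\tau=\prod_{r_0<t_j<\tau}\exp(t_j-\tau),\qquad v_r=\exp(r-\mathcal T)+\sum_{t_j>r}\exp(r-t_j).$$

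The triggers issued by $e$ contribute $\pi_\tau$ to the likelihood if none fires before $\tau$, and $k_\tau\pi_\tau$ if the first fires at $\tau$. A single trigger into $e$, issued at time $r$, contributes $v_r$ relative to a unit Poisson process.

Relative to that process, the joint densities with $F_1,F_2,F_3,F_4$ becoming true at $\tau>r_0$ are thus $\frac14\exp(r_0-\tau)\,\pi_\tau$ times, respectively,

$$k_\tau,\qquad v_\tau,\qquad v_{r_0},\qquad\int_{r_0}^\tau v_r\,dr .$$

In the last term, $r$ is the start time of $Z_1$. The function $r\mapsto v_r$ equals its own derivative between the $t_j$, and drops by one at each $t_j$. Hence, almost everywhere,

$$k_\tau+v_\tau=v_{r_0}+\int_{r_0}^\tau v_r\,dr ,$$

and the observational laws agree.

Under $do(e=\varnothing)$, the event $M$ never starts, so $F_1$ never holds. The signals $F_2$ and $F_3$ have the same law. The signal $F_4$ becomes true before $\mathcal T$ with positive probability. The expected number of starts of $y$ is therefore larger in $\mathcal M'$. □

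### A.3 Algorithm

*Proof of Theorem 3.* The observed starts form a Poisson cluster process with bounded clusters. Call an observed start a *relative* of a given start of $e$ if it lies in the same cluster and is neither that start nor one of its descendants. Let $\ell$ be the largest number of relatives that occurs with positive probability on $[0,\infty)$.

By Section 2.1, $a_j$ counts tuples within one cluster. A start in $[0,w]$ cannot descend from a start in $(w,2w]$, so $a_j=0$ for $j>\ell$.

For $j\le\ell$ we have $a_j>0$. If $\ell=0$, this follows from $\lambda_e>0$. Otherwise, a start of $e$ with $\ell$ relatives is triggered, and its own delay affects none of them. All delay densities are positive, so with positive probability the relatives fall in $[0,w]$ and the start falls in $(w,2w]$.

In a tuple counted by $b_\ell$, the first $\ell$ entries are all the relatives of the start of $e$. The final start of $y$ must then be one of its descendants. Given the time of a start, its descendants are independent of the rest of its cluster, and have the same law as those of a planned start. Therefore

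$$b_\ell=\theta\,a_\ell .$$

For fixed $j$ and $N\ge j+2$, the estimates $\hat a_j$ and $\hat b_j$ are unbiased linear combinations of U-statistics. Their kernels have finite variance, because the number of starts in a record is at most a constant times a Poisson variable. Any finite family of such statistics is jointly asymptotically normal at rate $N^{-1/2}$ (Hoeffding 1948).

With probability tending to one, $\hat a_j>N^{-1/4}$ for all $j\le\ell$ and $\hat a_{\ell+1}\le N^{-1/4}$. On this event, Algorithm 1 returns $\hat b_\ell/\hat a_\ell$. Since $a_\ell>0$, the delta method completes the proof. □
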